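# Square-Root Error Bounds and the Lipschitz-like Property Relative to a Smooth Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the solution mapping of a constraint system $G(x,u)\in K$ at points where Robinson's constraint qualification fails. Here $G$ is $\mathcal C^2$ and $K$ is closed, convex and semialgebraic. An error bound of order $1/2$, uniform in the parameter $x$, immediately gives Hölder stability of order $1/2$. We prove that relative to a $\mathcal C^{1,1}$ manifold of parameters it gives the Lipschitz-like property, provided that the system is convex in $u$ or, more generally, that its abnormal multipliers satisfy a non-strict second-order condition. Solutions need not be isolated, and no rank has to be constant. The order $1/2$ is sharp.

Two complete characterizations follow. A semialgebraic mapping with closed convex graph is Lipschitz-like along all smooth parametrizations in its domain if and only if it is Hölder-like of order $1/2$ relative to that domain. A $\mathcal C^2$ matrix inequality is Lipschitz-like along all smooth right-hand sides under which the reference solution persists if and only if the coderivative grows at most like the inverse square root of the local Slater margin.

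**Keywords:** relative Lipschitz-like property, smooth manifold, Hölder error bound, projectional coderivative, semialgebraic set

**MSC Classification:** 49J53, 49K40, 90C31, 14P10

## 1 Introduction

The Lipschitz-like property, introduced by Aubin [1], asks that the solutions of a parametric problem move no faster than a multiple of the parameter. It is characterized by the Mordukhovich criterion [2], and the calculus of coderivatives turns this criterion into conditions on the data of the problem [3].

The property cannot hold on the boundary of the domain, where the parameter has to be restricted to a set $X$. Meng, Li, Yao and Yang [4] introduced the projectional coderivative $D_X^*S$ and characterized the Lipschitz-like property relative to a closed convex set. Yao, Meng, Li and Yang [5] proved the same criterion for a smooth manifold, completing a sufficient condition of Daniilidis and Pang [6], and gave chain and sum rules. Estimates for parametric systems are in [7], further relative coderivatives with their calculus in [8, 9], and directional sufficient conditions in [10].

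On a manifold, however, the criterion is hard to verify in the situations for which it is needed. The rule [5, Theorem 6.1] with one summand gives
$$D_X^*S(\bar x\mid\bar u)\subset \operatorname{proj}_{T_X(\bar x)}D^*S(\bar x\mid \bar u)\qquad\text{if}\qquad D^*S(\bar x\mid\bar u)(0)\cap N_X(\bar x)=\{0\}.$$
If this estimate certifies the criterion, then $D^*S(\bar x\mid\bar u)(0)\subset N_X(\bar x)$. The qualification condition then forces $D^*S(\bar x\mid\bar u)(0)=\{0\}$, so $S$ was Lipschitz-like without any restriction. The question left open is what makes a mapping that is *not* Lipschitz-like become so on a smooth manifold.

We address this question for
$$S(x)=\{u\in\mathbb R^m\mid G(x,u)\in K\}.\tag{1.1}$$
The usual route to the Lipschitz-like property of (1.1) is a uniform *linear* error bound $d(u,S(x))\le c\,d(G(x,u),K)$. Such a bound follows from Robinson's constraint qualification [11], from the conditions of Gfrerer and Mordukhovich [12], or from constant rank conditions [13]. On the boundary of the domain of a nonpolyhedral system it often fails, and the square root of the residual takes over. This happens for $u^2\le x$ and for linear matrix inequalities of singularity degree one [14]. The usual argument then yields only Hölder stability of order $1/2$.

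The aim of this paper is twofold. The first is to show that **on a $\mathcal C^{1,1}$ manifold, a uniform error bound of order $1/2$ already implies the Lipschitz-like property** (Theorem 4.1). We assume that $G$ is $\mathcal C^2$, that $K$ is closed, convex and semialgebraic, and that a non-strict second-order condition holds. The last condition is automatic for convex systems. Neither $G$ nor the manifold has to be semialgebraic, so the theorem applies to nonlinear, second-order cone and semidefinite constraints with arbitrary $\mathcal C^2$ data.

The second aim is to prove converses. For semialgebraic graph-convex mappings (Theorem 5.1) and for nonlinear matrix inequalities with right-hand side perturbations (Theorem 6.1), we characterize when the Lipschitz-like property holds along all smooth perturbations that preserve solvability.

The closest earlier results known to us concern special mappings. The square root of a nonnegative $\mathcal C^{1,1}$ function is locally Lipschitz by Glaeser's inequality [15], and the same is true for positive semidefinite matrix functions [16, 17]. Krylov [18] obtained an analogue for barycentric coordinates in a polytope, and Parusiński and Rainer [19] for lifts from orbit spaces. Our proof uses no formula for the solutions. It starts from a midpoint estimate of the kind used for approximately midconvex functions [20]. Iterating that estimate falls just short of the Lipschitz rate, and for a general convex $K$ the loss is real (Example 4.3). We remove it by passing to second-order Taylor polynomials and using the fact that a semialgebraic family of functions has only finitely many growth exponents [21].

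The paper is organized as follows. Section 2 fixes the notation. Section 3 proves the two estimates on which the argument rests. Section 4 contains the main theorem, its counterparts for other orders, and examples on sharpness. Section 5 gives a chain rule without qualification condition for graph-convex mappings. Section 6 treats matrix inequalities.

## 2 Preliminaries

Our notation follows [3]. The closed unit ball is $\mathbb B$, the tangent and normal cones to $C$ are $T_C$ and $N_C$, and $d(x,\emptyset)=+\infty$. A mapping is $\mathcal C^{1,1}$ if its Jacobian is locally Lipschitz.

A set is *semialgebraic* if it is a finite union of sets described by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. Polyhedra, second-order cones and semidefinite cones are examples. We use two standard facts [21].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic. In particular, partial infima and suprema of bounded semialgebraic functions are semialgebraic.
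- A semialgebraic function of $t>0$ either vanishes for all small $t$, or equals $at^q(1+o(1))$ as $t\searrow0$, with $a\neq0$ and $q$ rational.

### 2.1 Relative Lipschitz-like property and smooth manifolds

**Definition 2.1.** Let $S:\mathbb R^n\rightrightarrows\mathbb R^m$, $\bar x\in X\subset\mathbb R^n$, $\bar u\in S(\bar x)$ and $0<\beta\le1$. We call $S$ *Hölder-like of order $\beta$ relative to $X$ at $\bar x$ for $\bar u$* if there are $\kappa\geq 0$ and neighborhoods $V$ of $\bar x$ and $W$ of $\bar u$ with
$$S(x')\cap W\subset S(x)+\kappa\|x'-x\|^\beta\,\mathbb B\qquad\forall x,x'\in X\cap V.$$
For $\beta=1$ we say *Lipschitz-like*. The words "relative to $X$" are dropped when $X$ is a neighborhood of $\bar x$.

The coderivative is defined by $x^*\in D^*S(x\mid u)(u^*)\Leftrightarrow(x^*,-u^*)\in N_{\operatorname{gph}S}(x,u)$. The projectional coderivative $D_X^*S(\bar x\mid\bar u)$ of [4] is defined in the same way from the outer limit of $\operatorname{proj}_{T_X(x)\times\mathbb R^m}N_{\operatorname{gph}S|_X}(x,u)$ as $(x,u)\to(\bar x,\bar u)$ in $\operatorname{gph}S|_X$.

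**Theorem 2.1** ([5, Theorem 4.3]). *Let $\operatorname{gph}S$ be closed and let $X$ be a $\mathcal C^1$ manifold around $\bar x$. Then $S$ is Lipschitz-like relative to $X$ at $\bar x$ for $\bar u$ if and only if $D_X^*S(\bar x\mid\bar u)(0)=\{0\}$.*

A *smooth parametrization in $X$ at $\bar x$* is a $\mathcal C^{1,1}$ mapping $F$ from a neighborhood of $0$ in some $\mathbb R^d$ into $X$, with $F(0)=\bar x$. No rank condition is imposed.

A $\mathcal C^{1,1}$ manifold $X$ is locally the graph of a $\mathcal C^{1,1}$ mapping over its tangent space. It therefore has a smooth parametrization $F$ onto a neighborhood of $\bar x$ in $X$ with $\|p-p'\|\le\|F(p)-F(p')\|$. If $S\circ F$ is Lipschitz-like for this $F$, then $S$ is Lipschitz-like relative to $X$.

### 2.2 Constraint systems

Through Section 4, $S$ is given by (1.1), where $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^l$ is $\mathcal C^2$ and $K$ is closed and convex. We fix $\bar u\in S(\bar x)$ and put
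$$r(x,u)=d(G(x,u),K),\quad \bar k=G(\bar x,\bar u),\quad A=\nabla_uG(\bar x,\bar u),\quad Q(w)=\nabla^2_{uu}G(\bar x,\bar u)[w,w].$$
The cone of *abnormal multipliers* is
$$\Lambda=\{\lambda\in N_K(\bar k)\mid A^*\lambda=0\}.$$
Robinson's constraint qualification means $\Lambda=\{0\}$. The system is *convex at $x$* if $u\mapsto G(x,u)-K$ is graph-convex.

**Definition 2.2.** The system has an *error bound of order $\alpha\in(0,1]$ relative to $X$* if there are $c>0$ and neighborhoods $V$ of $\bar x$ and $W$ of $\bar u$ with
$$d(u,S(x))\le c\,r(x,u)^\alpha\qquad\forall x\in X\cap V,\ u\in W.\tag{2.1}$$

For $\lambda\in N_K(\bar k)$ and $z\in\mathbb R^l$ define the curvature term
$$\Gamma(\lambda,z)=\liminf\frac{2\langle\lambda',k-k'\rangle}{\tau^2}\in[0,+\infty].$$
The lower limit is taken over $k,k'\in K$, $\lambda'\in N_K(k)$ and $\tau\searrow0$ with $k\to\bar k$, $\lambda'\to\lambda$ and $(k'-k)/\tau\to z$. It is $+\infty$ if no such sequences exist. This is the second subderivative of the indicator of $K$ [3, Chapter 13], with the base point and the multiplier allowed to move.

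**Definition 2.3.** The *second-order condition* is
$$\langle\lambda,Q(w)\rangle+\Gamma(\lambda,Aw)\ge0\qquad\forall\lambda\in\Lambda,\ w\in\mathbb R^m.\tag{2.2}$$

Condition (2.2) involves $G$ only at the reference point. It holds if $\Lambda=\{0\}$. It also holds if the system is convex at $\bar x$, because then, for $\lambda\in N_K(\bar k)$, the function
$$u\mapsto\langle\lambda,G(\bar x,u)-\bar k\rangle=\min\{\langle\lambda,e\rangle\mid e\in G(\bar x,u)-K\}$$
is convex.

## 3 A halving estimate and a property of semialgebraic functions

We will compare the displacement of a solution over a step $t$ with its displacement over the step $2t$. We first record what such a comparison implies.

**Lemma 3.1.** *Let $\beta,\delta,\theta,R>0$ with $2^\beta\theta<1$. If $\omega:(0,2\delta]\to[0,1]$ satisfies $\omega(t)\le\theta\,\omega(2t)+Rt^\beta$ on $(0,\delta]$, then*
$$\omega(t)\le\Big(\delta^{-\beta}+\frac R{1-2^\beta\theta}\Big)t^\beta\qquad\forall t\in(0,2\delta].$$

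*Proof.* The quotient $h(t)=\omega(t)/t^\beta$ satisfies $h(t)\le2^\beta\theta\,h(2t)+R$ on $(0,\delta]$ and $h\le\delta^{-\beta}$ on $(\delta,2\delta]$. Iterate until the argument lies in $(\delta,2\delta]$. ∎

For $\theta\geq 1/2$ the lemma never reaches $\beta=1$. In a semialgebraic family this exponent is reached, even for $\theta$ slightly above $1/2$. It is essential below that $\theta$ is chosen before $R$ and $\delta$.

**Proposition 3.2** (Exponent gap). *Let $Z$ be a semialgebraic set and let $\psi:Z\times(0,\infty)\to[0,1]$ be semialgebraic. There is $\theta>1/2$ with the following property. For all $R,\delta>0$ there is $\kappa$ such that every $z\in Z$ with*
$$\psi(z,t)\le\theta\,\psi(z,2t)+Rt\qquad\forall t\in(0,\delta]\tag{3.1}$$
*satisfies $\psi(z,t)\le\kappa t$ for all $t>0$.*

*Proof.* For $\pi=(\theta,R,\delta)\in(0,\infty)^3$ let $\omega(\pi,t)$ be the supremum of $\psi(z,t)$ over all $z$ satisfying (3.1), with $\sup\emptyset=0$. Then $\omega$ is semialgebraic in $(\pi,t)$, and $\omega(\pi,\cdot)$ itself satisfies (3.1).

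The graph of $\omega$ is described by sign conditions on finitely many polynomials $P_i(\pi,t,s)$. Let $N\ge2$ be at least the sum of their degrees. Fix $\pi$. The graph of $\omega(\pi,\cdot)$ has empty interior in the plane. Hence at each of its points one of the polynomials $P_i(\pi,\cdot,\cdot)$ that are not identically zero must vanish. Multiplying these polynomials gives a nontrivial relation
$$\sum_{i+j\le N}c_{ij}\,t^i\omega(\pi,t)^j=0\qquad\forall t>0.$$
Suppose that $\omega(\pi,t)=at^q(1+o(1))$ with $a>0$. The least value of $i+jq$ over the nonzero coefficients must then be attained twice. So $q$ is a fraction with denominator at most $N$, and
$$q>1-1/N\quad\Longrightarrow\quad q\ge1.\tag{3.2}$$

The number $N$ does not depend on $\pi$. Choose $\beta\in(1-1/N,1)$ and $\theta\in(1/2,2^{-\beta})$. For any $R$ and $\delta$ we have $Rt\le R\delta^{1-\beta}t^\beta$ on $(0,\delta]$, so Lemma 3.1 gives $\omega(\pi,t)=O(t^\beta)$. Either $\omega(\pi,t)$ vanishes for small $t$, or $q\ge\beta$ and (3.2) applies. In both cases $\omega(\pi,t)=O(t)$ as $t\searrow 0$. Since $\omega\le1$, the quotient $\omega(\pi,t)/t$ is bounded on $(0,\infty)$. ∎

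For the rest of this section assume (2.1), and fix a smooth parametrization $F$ in $X$ at $\bar x$. A *$\delta$-triple* is a triple $(p,v,u)$ with
$$\|p\|\le\delta,\qquad\|v\|=1,\qquad u\in S(F(p)),\qquad\|u-\bar u\|\le\delta.$$
For such a triple put
$$x(t)=F(p+tv),\qquad\phi(t)=d(u,S(x(t))),\qquad0\le t\le2\delta.$$
We always take $\delta$ so small that (2.1) applies at the points considered. The constants in $O(\cdot)$ do not depend on the triple or on $t$.

Since $r(x(t),u)=O(t)$, the error bound gives
$$\phi(t)=O(t^\alpha).\tag{3.3}$$
To prove that $S\circ F$ is Hölder-like of order $\beta$ at $0$ for $\bar u$, it suffices to show that $\phi(t)=O(t^\beta)$ on $(0,\delta]$ for some $\delta>0$.

For $0<t\le\delta$ let $u+2w$ be a point of $S(x(2t))$ nearest to $u$, and set
$$\rho=\|w\|=\tfrac12\phi(2t),\qquad x^\circ=x(t),\qquad u^\circ=u+w,$$
$$h^\pm=x(t\pm t)-x^\circ,\qquad k^\pm=G(x^\circ+h^\pm,u^\circ\pm w)\in K.$$
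As $F$ is $\mathcal C^{1,1}$, we have $h^\pm=O(t)$ and $h^++h^-=O(t^2)$. By (2.1),
$$\phi(t)\le\rho+c\,r(x^\circ,u^\circ)^\alpha.\tag{3.4}$$

**Lemma 3.3** (Residual at the midpoint). *We have $r(x^\circ,u^\circ)=O(t^2+\rho^2)$. This improves to $O(t^2+t\rho)$ if the system is convex at every point of $X$, and to $O(t^2)$ if $G$ is affine.*

*Proof.* The point $\frac12(k^++k^-)$ belongs to $K$. By Taylor's formula it differs from $G(x^\circ,u^\circ)$ by $O(t^2+\rho^2)$, and by $O(t^2)$ if $G$ is affine.

In the convex case let $e^\pm=G(x^\circ,u^\circ\pm w)-k^\pm$. Graph-convexity gives $\frac12(e^++e^-)\in G(x^\circ,u^\circ)-K$. Since $e^\pm=-\nabla_xG(x^\circ,u^\circ)h^\pm+O(t^2+t\rho)$, the sum $e^++e^-$ is $O(t^2+t\rho)$. ∎

For $\alpha=1/2$, the term $\rho^2$ contributes an uncontrolled multiple of $\rho$ to (3.4). The second-order condition allows us to remove it by moving the midpoint slightly.

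**Proposition 3.4** (Halving estimate). *Assume (2.1) with $\alpha=1/2$, and assume (2.2). For every $\varepsilon>0$ there are $R,\delta>0$ such that all $\delta$-triples satisfy*
$$\phi(t)\le(\tfrac12+\varepsilon)\,\phi(2t)+Rt\qquad\forall t\in(0,\delta].$$

*Proof.* Suppose not. Then for each large $j$ there are a $(1/j)$-triple and $t\in(0,1/j]$ with
$$\phi(t)>(1+2\varepsilon)\rho+jt.\tag{3.5}$$
We suppress the index $j$, and all limits are taken as $j\to\infty$.

By (3.3), $\rho\to0$. By (3.4) and Lemma 3.3, $\phi(t)=O(t+\rho)$. So (3.5) forces $\rho>0$ and $t=o(\rho)$. Taylor's formula and the continuity of $\nabla^2G$ now give
$$k^\pm=G(x^\circ,u^\circ)\pm Aw+o(\rho),\qquad \tfrac12(k^++k^-)=G(x^\circ,u^\circ)+\tfrac12Q(w)+o(\rho^2).\tag{3.6}$$

Let $u'$ minimize the coercive function $r(x^\circ,\cdot)+\sqrt\rho\,\|\cdot-u^\circ\|$, and put $r'=r(x^\circ,u')$. Comparison with $u^\circ$ yields
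$$r'=O(\rho^2),\qquad\|u'-u^\circ\|=O(\rho^{3/2}).\tag{3.7}$$
It suffices to show that $r'=o(\rho^2)$ along a subsequence. Indeed, (2.1) then gives $\phi(t)\le\|u'-u\|+c\sqrt{r'}=\rho+o(\rho)$, which contradicts (3.5).

We may assume that $r'>0$ for all $j$. Put
$$k=\operatorname{proj}_KG(x^\circ,u'),\qquad\lambda'=\frac{G(x^\circ,u')-k}{r'}\in N_K(k),\qquad b=\nabla_uG(x^\circ,u')^*\lambda'.$$
Then $\|\lambda'\|=1$, and $b$ is the gradient of $r(x^\circ,\cdot)$ at $u'$. Minimality of $u'$ implies
$$\|b\|\le\sqrt\rho,\qquad\langle b,u^\circ-u'\rangle\ge0.$$
Along a subsequence $\lambda'\to\lambda$ and $w/\rho\to\hat w$. Since $k\to\bar k$ and $b\to0$, we have $\lambda\in\Lambda$.

Expanding $G(x^\circ,\cdot)$ at $u'$ and using (3.7), we obtain
$$\langle\lambda',G(x^\circ,u^\circ)-k\rangle=r'+\langle b,u^\circ-u'\rangle+O(\rho^3)\ge r'+O(\rho^3).$$
Substitute the second relation of (3.6) and multiply by $4/\rho^2$. This gives
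$$\frac{4r'}{\rho^2}+\sum_\pm\left[\frac{2\langle\lambda',k-k^\pm\rangle}{\rho^2}+\langle\lambda',Q(w/\rho)\rangle\right]\le o(1).$$
By (3.6) and (3.7), $(k^\pm-k)/\rho\to\pm A\hat w$. The lower limit of each bracket is therefore at least
$$\Gamma(\lambda,\pm A\hat w)+\langle\lambda,Q(\pm\hat w)\rangle,$$
which is nonnegative by (2.2). Hence $r'=o(\rho^2)$. ∎

## 4 Lipschitz-like property relative to a smooth manifold

Proposition 3.2 does not apply to the functions $\phi$, since $G$ and $F$ need not be semialgebraic. But an error bound of order $1/2$ is just strong enough to replace the data by their second-order Taylor polynomials, and these form a finite-dimensional family.

**Theorem 4.1** (Square-root error bounds and the Lipschitz-like property). *Let $G$ be $\mathcal C^2$ and let $K$ be closed, convex and semialgebraic. Assume the second-order condition (2.2), this being true in particular if the system is convex at $\bar x$. Suppose that the system has an error bound of order $1/2$ relative to a set $X\ni\bar x$. Then the following hold.*

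**(a)** *For every smooth parametrization $F$ in $X$ at $\bar x$, the mapping $S\circ F$ is Lipschitz-like at $0$ for $\bar u$.*

**(b)** *If $X$ is a $\mathcal C^{1,1}$ manifold around $\bar x$, then $S$ is Lipschitz-like relative to $X$ at $\bar x$ for $\bar u$, and $D_X^*S(\bar x\mid\bar u)(0)=\{0\}$.*

*Proof.* Part (b) follows from (a), Section 2.1 and Theorem 2.1. We prove (a).

*The semialgebraic family.* Let $Z$ be the set of triples $z=(J,M,\eta)$, where $M,\eta\ge0$ and $J:\mathbb R\times\mathbb R^m\to\mathbb R^l$ is a polynomial mapping of degree at most two. Define
$$\psi(z,t)=\inf\Big(\{1\}\cup\big\{\|\xi\|\ \big|\ d(J(t,\xi),K)\le Mt^2+\eta\|\xi\|^2\big\}\Big).$$
This function is semialgebraic and depends only on $K$ and $m$. Let $\theta>1/2$ be given by Proposition 3.2. With $c$ from (2.1), choose $\varepsilon,\eta>0$ such that
$$(\tfrac12+\varepsilon)(1+c\sqrt{2\eta})\le\theta.\tag{4.1}$$

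*Comparison of $\phi$ and $\psi$.* Given a triple $(p,v,u)$, let $J$ be the second-order Taylor polynomial at $(0,0)$ of
$$(t,\xi)\mapsto G(x(0)+t\dot x(0),\,u+\xi).$$
The Hessian of $G$ is uniformly continuous near $(\bar x,\bar u)$, and $x(t)=x(0)+t\dot x(0)+O(t^2)$. Hence there are $M\geq 0$ and $\delta_1\in(0,1)$ such that, for all $\delta_1$-triples,
$$\|G(x(t),u+\xi)-J(t,\xi)\|\le Mt^2+\eta\|\xi\|^2\qquad\text{if }0\le t\le\delta_1,\ \|\xi\|\le\delta_1.\tag{4.2}$$
By (3.3) we can take $\delta\le\delta_1/2$ so small that $\phi\le\delta_1$ on $(0,2\delta]$ for all $\delta$-triples. Decreasing $\delta$, we also have the conclusion of Proposition 3.4 with some constant $R$.

Fix a $\delta$-triple, put $z=(J,M,\eta)$, and let $0<t\le2\delta$. If $u+\xi$ is a point of $S(x(t))$ nearest to $u$, then by (4.2) the vector $\xi$ competes in the definition of $\psi(z,t)$. Thus $\psi(z,t)\le\phi(t)\le\delta_1<1$.

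The infimum defining $\psi(z,t)$ is therefore attained at some $\xi$ with $\|\xi\|\le\delta_1$. For this $\xi$, (4.2) gives $r(x(t),u+\xi)\le2Mt^2+2\eta\|\xi\|^2$. Applying (2.1) at $(x(t),u+\xi)$, we arrive at
$$\psi(z,t)\le\phi(t)\le(1+c\sqrt{2\eta})\,\psi(z,t)+c\sqrt{2M}\,t.\tag{4.3}$$

*Conclusion.* By Proposition 3.4, (4.1) and (4.3),
$$\psi(z,t)\le(\tfrac12+\varepsilon)\phi(2t)+Rt\le\theta\,\psi(z,2t)+R't\qquad\forall t\in(0,\delta],$$
where $R'=R+(1+2\varepsilon)c\sqrt{2M}$. Neither $R'$ nor $\delta$ depends on the triple. Proposition 3.2 therefore gives one constant $\kappa$ with $\psi(z,t)\le\kappa t$ for all $\delta$-triples. By (4.3), $\phi(t)=O(t)$. ∎

The order $1/2$ is the critical one. On either side of it, semialgebraicity plays no role.

**Theorem 4.2** (Other orders). *Let $G$ be $\mathcal C^2$ and let $K$ be closed and convex. Suppose that the system has an error bound of order $\alpha$ relative to $X$, and let $F$ be a smooth parametrization in $X$ at $\bar x$. Then the following hold at $0$ for $\bar u$.*

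**(a)** *If $\alpha>1/2$, then $S\circ F$ is Lipschitz-like.*

**(b)** *If $\alpha<1/2$ and the system is convex at every point of $X$, then $S\circ F$ is Hölder-like of order $\alpha/(1-\alpha)$.*

**(c)** *If $\alpha<1/2$ and $G$ is affine, then $S\circ F$ is Hölder-like of order $2\alpha$.*

*Proof.* In each case we combine (3.4) with Lemma 3.3.

(a) We have $\phi(t)\le\rho+O(t^{2\alpha}+\rho^{2\alpha})$. Fix $\beta\in(1/(2\alpha),1)$ and $\theta\in(1/2,2^{-\beta})$. Since $2\alpha>1$, (3.3) shows that $\phi(t)\le\theta\phi(2t)+O(t^\beta)$ when $\delta$ is small. Lemma 3.1 gives $\phi(t)=O(t^\beta)$. Inserting this in the first inequality, we get
$$\frac{\phi(t)}t\le\frac{\phi(2t)}{2t}+O(t^{2\alpha\beta-1}).$$
As $2\alpha\beta>1$, the errors at the steps $t,2t,4t,\dots\le\delta$ have a bounded sum. So $\phi(t)=O(t)$.

(b) Put $\beta=\alpha/(1-\alpha)<2\alpha<1$. We have $\phi(t)\le\rho+O(t^{2\alpha}+t^\alpha\rho^\alpha)$. Young's inequality gives $t^\alpha\rho^\alpha\le\varepsilon\rho+C_\varepsilon t^\beta$ for every $\varepsilon>0$. Hence $\phi(t)\le\theta\phi(2t)+O(t^\beta)$ for some $\theta<2^{-\beta}$, and Lemma 3.1 applies.

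(c) Here $\phi(t)\le\frac12\phi(2t)+O(t^{2\alpha})$, and Lemma 3.1 applies directly. ∎

The next examples test the assumptions of Theorem 4.1. The reference point is the origin in all of them.

**Example 4.1** (The order). Let $q>2$, $G(x,u)=|u|^q-xu$, $K=\mathbb R_-$ and $X=\mathbb R$. The system is convex. For $x\ge0$ we have $S(x)=[0,a]$ with $a=x^{1/(q-1)}$. Moreover $G(x,u)\ge|u|^q$ for $u<0$, and
$$G(x,u)=u(u^{q-1}-a^{q-1})\ge(u-a)^q\qquad\text{for }u>a.$$
The case $x\le0$ is symmetric, so there is an error bound of order $\alpha=1/q$. The best Hölder order of $S$ is $1/(q-1)=\alpha/(1-\alpha)<1$. Thus the order $1/2$ in Theorem 4.1 cannot be lowered, and Theorem 4.2(b) is sharp.

**Example 4.2** (The manifold and the second-order condition). The convex system $u^2\le x_2$ has an error bound of order $1/2$ relative to $\{x\in\mathbb R^2\mid x_2\ge0\}$. For $0<\gamma<1$, its solution mapping is not Lipschitz-like relative to the $\mathcal C^{1,\gamma}$ manifold $x_2=|x_1|^{1+\gamma}$.

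The system $x-u^2\le0$ has an error bound of order $1/2$ relative to $\mathbb R$. It violates (2.2), and $d(0,S(x))=\sqrt x$ for $x>0$.

**Example 4.3** (Semialgebraicity). On $D=\{x\in\mathbb R^2\mid x_1^2\le x_2\}$ consider the continuous function
$$f(x)=x_1\log x_2-14\sqrt{x_2-x_1^2},\qquad f(0)=0.$$
We claim that $f$ is convex. Since $f(sx_1,s^2x_2)=sf(x)+2x_1s\log s$ for $s>0$, it suffices to check the Hessian at $x_2=1$, $|x_1|<1$. There the second derivative of $-\sqrt{x_2-x_1^2}$ in a direction $h$ is at least
$$\nu^2:=\tfrac14(h_2-2x_1h_1)^2+h_1^2.$$
As $|h_1|\le\nu$ and $|h_2|\le2\sqrt2\,\nu$, the second derivative of $x_1\log x_2$ is $2h_1h_2-x_1h_2^2\ge-14\nu^2$. This proves the claim.

Near $0$ in $D$, the partial derivatives of $x_1\log x_2$ are bounded in absolute value by $4|x_1|^{-1/2}$ and $x_2^{-1/2}$ respectively. Integration along segments shows that this term, and hence $f$, is Hölder continuous of order $1/2$ there.

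Take $K=\operatorname{epi}f$ and $G(x,u)=(x,u)$. The system is convex and has an error bound of order $1/2$ relative to $D$; see (5.1) below. Yet on the parabola $x_2=x_1^2$ we have $S(x)=[2x_1\log|x_1|,\infty)$, which is not Lipschitz-like.

Quadratic growth is a common source of error bounds of order $1/2$. This leads to a result on optimal solutions in which neither solutions nor multipliers have to be unique.

**Corollary 4.3** (Optimal solutions). *Let $K$ be semialgebraic, let $f$ be $\mathcal C^2$, and let $\vartheta(x)$ and $\Sigma(x)$ be the optimal value and the solution set of $\min\{f(x,u)\mid u\in S(x)\}$. Let $\bar u\in\Sigma(\bar x)$. Suppose that $f(\bar x,\cdot)$ is convex, that the system is convex at $\bar x$, and that $\Lambda=\{0\}$. Let $X$ be a $\mathcal C^{1,1}$ manifold around $\bar x$ on which $\vartheta$ is $\mathcal C^{1,1}$. If, for some $a>0$,*
$$f(x,u)\ge\vartheta(x)+a\,d(u,\Sigma(x))^2$$
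*for all $(x,u)\in\operatorname{gph}S|_X$ near $(\bar x,\bar u)$, then $\Sigma$ is Lipschitz-like relative to $X$ at $\bar x$ for $\bar u$.*

*Proof.* The set $\Sigma(x)$ is the solution set of $(G(x,u),f(x,u)-s)\in K\times\mathbb R_-$ at $s=\vartheta(x)$. This system is convex at the reference parameter. Let $\tilde r$ be its residual at $(x,\vartheta(x),u)$, where $x\in X$ and $(x,u)$ is near $(\bar x,\bar u)$.

Robinson's theorem [11] gives $u'\in S(x)$ with $\|u'-u\|=O(\tilde r)$. Then $f(x,u')-\vartheta(x)=O(\tilde r)$, and the growth condition gives $d(u,\Sigma(x))=O(\tilde r^{1/2})$. Apply Theorem 4.1(a) to $p\mapsto(F(p),\vartheta(F(p)))$, where $F$ parametrizes $X$ as in Section 2.1. ∎

## 5 A chain rule for graph-convex mappings

The rule [5, Theorem 5.4] for an inner composition $S_0\circ F$ needs a qualification condition linking $S_0$ and $F$. For graph-convex $S_0$ we now determine when no such link is needed for stability. Smooth parametrizations exactly double the Hölder order.

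**Theorem 5.1** (Inner composition without qualification condition). *Let $S_0:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed convex graph, let $\bar u\in S_0(\bar x)$, and let $0<\alpha\le1/2$. If $\alpha=1/2$, assume that $S_0$ is semialgebraic. The following are equivalent.*

**(a)** *$S_0$ is Hölder-like of order $\alpha$ relative to $\operatorname{dom}S_0$ at $\bar x$ for $\bar u$.*

**(b)** *$S_0\circ F$ is Hölder-like of order $2\alpha$ at $0$ for $\bar u$, for every smooth parametrization $F$ in $\operatorname{dom}S_0$ at $\bar x$.*

**(c)** *The conclusion of (b) holds for every $\mathcal C^\infty$ parametrization of two variables.*

*For $\alpha=1/2$, these properties imply that $S_0$ is Lipschitz-like at $\bar x$ for $\bar u$ relative to every $\mathcal C^{1,1}$ manifold $X\subset\operatorname{dom}S_0$ through $\bar x$.*

*Proof.* Put $D=\operatorname{dom}S_0$.

[(a) ⟹ (b)] Take $K=\operatorname{gph}S_0$ and $G(x,u)=(x,u)$. For $(x,u)\in D\times\mathbb R^m$ near $(\bar x,\bar u)$ let $(x',u')=\operatorname{proj}_K(x,u)$. Then
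$$d(u,S_0(x))\le\|u-u'\|+\kappa\|x-x'\|^\alpha\le(1+\kappa)\,r(x,u)^\alpha.\tag{5.1}$$
Now apply Theorem 4.1 if $\alpha=1/2$ and Theorem 4.2(c) otherwise. Theorem 4.1(b) also gives the last assertion.

[(b) ⟹ (c)] This is immediate.

[(c) ⟹ (a)] We thread a smooth curve through a rapidly convergent sequence, as is customary for arc-smooth functions [22]. If (a) fails, there are $x_j,x_j'\to\bar x$ in $D$ and $u_j\in S_0(x_j')$ with $u_j\to\bar u$ and
$$d(u_j,S_0(x_j))>j\,\|x_j-x_j'\|^\alpha.\tag{5.2}$$
Passing to a subsequence, assume $\|x_j-\bar x\|\le2^{-j^2}$. Let $\chi:\mathbb R\to[0,1]$ be $\mathcal C^\infty$, supported in $(3/4,5/4)$, with $\chi(1)=1$. The curve
$$\zeta(t)=\bar x+\sum_j\chi(2^jt)(x_j-\bar x)$$
is $\mathcal C^\infty$. The summands have disjoint supports, so $\zeta$ lies in $D$ and $\zeta(2^{-j})=x_j$.

Choose $\hat x\in\operatorname{ri}D$ and $\delta>0$ such that $B=(\hat x+\delta\mathbb B)\cap\operatorname{aff}D$ lies in a simplex contained in $D$. The convex function $d(\bar u,S_0(\cdot))$ is bounded on $B$. Put
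$$F(t,s)=(1-s^2)\zeta(t)+s^2\hat x,\qquad s_j=\big(\|x_j-x_j'\|/\delta\big)^{1/2}.$$
For large $j$ we have
$$F(2^{-j},s_j)=(1-s_j^2)x_j'+s_j^2z_j,\qquad z_j=\hat x+(1-s_j^2)\frac{x_j-x_j'}{s_j^2}\in B.$$
By graph-convexity, $S_0(F(2^{-j},s_j))$ contains a point $u_j'$ with $\|u_j'-u_j\|=O(s_j^2)$. Since $F(2^{-j},0)=x_j$, property (c) gives $d(u_j',S_0(x_j))=O(s_j^{2\alpha})$. Hence $d(u_j,S_0(x_j))=O(\|x_j-x_j'\|^\alpha)$, which contradicts (5.2). ∎

For $S_0(x)=[-\sqrt x,\sqrt x]$ on $\mathbb R_+$, the mapping of [5, Example 5.1], we recover the Lipschitz continuity of the square root of a nonnegative $\mathcal C^{1,1}$ function. The next example is a semidefinite system with nonisolated solutions and changing ranks.

**Example 5.1** (Matrices with prescribed partial traces). Let $\mathcal D_a$ be the set of positive semidefinite $a\times a$ matrices of trace one, and let $a,b\ge2$. The partial traces are the linear mappings with $\operatorname{tr}_2(B\otimes C)=(\operatorname{tr}C)B$ and $\operatorname{tr}_1(B\otimes C)=(\operatorname{tr}B)C$. Consider
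$$S_0(B,C)=\{U\in\mathcal D_{ab}\mid\operatorname{tr}_2U=B,\ \operatorname{tr}_1U=C\},$$
whose domain is $\mathcal D_a\times\mathcal D_b$.

This mapping is not everywhere Lipschitz-like relative to its domain. For $a=b=2$ and $B=C=\operatorname{diag}(1-\epsilon,\epsilon)$, its value contains $\xi\xi^\top$ with $\xi=\sqrt{1-\epsilon}\,e_1\otimes e_1+\sqrt\epsilon\,e_2\otimes e_2$, while at $\epsilon=0$ its value is a singleton.

We verify (a) with $\alpha=1/2$ by a construction of Datta and Renner [23]. By symmetry it suffices to change $B$ to some $B'\in\mathcal D_a$. Let $U\in S_0(B,C)$, let $\Delta$ be the positive part of $B-B'$, and put
$$M=B'^{1/2}(B'+\Delta)^{-1/2},\qquad U'=(M\otimes I)U(M\otimes I)^\top,$$
with the inverse taken on the range. Since $M^\top M\preceq I$ and $B\preceq B'+\Delta$, we have $\operatorname{tr}_2U'\preceq B'$ and $\operatorname{tr}_1U'\preceq C$. Using also $(B'+\Delta)^{1/2}\succeq B'^{1/2}$, we get in the Frobenius norm
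$$\|((I-M)\otimes I)U^{1/2}\|^2\le\operatorname{tr}\big[(2I-M-M^\top)(B'+\Delta)\big]\le2\operatorname{tr}\Delta.$$
Thus $\|U'-U\|$ and $\tau:=1-\operatorname{tr}U'$ are $O(\|B-B'\|^{1/2})$. If $\tau=0$, then $U'\in S_0(B',C)$. Otherwise we reach $S_0(B',C)$ by adding to $U'$ the positive semidefinite matrix $\tau^{-1}(B'-\operatorname{tr}_2U')\otimes(C-\operatorname{tr}_1U')$, whose trace is $\tau$.

By Theorem 5.1, $p\mapsto S_0(B(p),C(p))$ is Lipschitz-like at every point of its graph whenever $B$ and $C$ are $\mathcal C^{1,1}$ mappings from an open set into $\mathcal D_a$ and $\mathcal D_b$. This holds however their ranks change.

## 6 A coderivative criterion for nonlinear matrix inequalities

We now drop convexity. Let $\mathbb Y$ be the space of symmetric block-diagonal $\ell\times\ell$ matrices with fixed block sizes, equipped with the trace inner product. Blocks of size one give ordinary inequalities. For a $\mathcal C^2$ mapping $g:\mathbb R^m\to\mathbb Y$ consider
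$$S(y)=\{u\mid g(u)\preceq y\},\qquad\bar u\in S(0).\tag{6.1}$$
This is (1.1) with $G(y,u)=g(u)-y$ and $K=\{k\in\mathbb Y\mid k\preceq0\}$, so that $N_K(k)=\{\lambda\in\mathbb Y\mid\lambda\succeq0,\ \lambda k=0\}$.

Put $E=-g(\bar u)$. Let $E^\dagger$ be its pseudoinverse and $P_0$ the orthogonal projector onto $\ker E$. For a closed ball $W$ centered at $\bar u$, the *local Slater margin* is
$$\mu_W(y)=\max\{s\in\mathbb R\mid g(u)+sI\preceq y\ \text{ for some }u\in W\}.$$

**Theorem 6.1** (Lipschitz-like property along all smooth right-hand sides). *For (6.1) the following are equivalent.*

**(a)** *$S\circ F$ is Lipschitz-like at $0$ for $\bar u$, for every smooth parametrization $F$ in $\mathbb Y$ at $0$ such that $d(\bar u,S(F(p)))\to0$ as $p\to0$.*

**(b)** *There are $c>0$, a ball $W$ and a neighborhood $V$ of $0$ such that*
$$\sqrt{\mu_W(y)}\ \operatorname{tr}\lambda\le c\,\|\nabla g(u)^*\lambda\|\qquad\forall y\in V,\ u\in S(y)\cap W,\ \lambda\in N_K(g(u)-y).\tag{6.2}$$

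**(c)** *For some ball $W$ there is an error bound of order $1/2$ relative to $\{y\mid S(y)\cap W\ne\emptyset\}$, and*
$$\langle\lambda,\ Q(w)+2(Aw)E^\dagger(Aw)\rangle\ge0\qquad\text{whenever }\lambda\in\Lambda\text{ and }P_0(Aw)\lambda=0.\tag{6.3}$$

The normals to $\operatorname{gph}S$ at $(y,u)$ are the pairs $(-\lambda,\nabla g(u)^*\lambda)$ with $\lambda\in N_K(g(u)-y)$. So (b) says that the outer norm of the ordinary coderivative satisfies
$$|D^*S(y\mid u)|^+=O\big(\mu_W(y)^{-1/2}\big)\qquad\text{wherever }\mu_W(y)>0.$$
For a single active inequality, (b) is the Polyak–Łojasiewicz inequality for $g$. Condition (6.3) is a non-strict version, for abnormal multipliers, of the strong second-order condition of Sun [24].

*Proof.* [(c) ⟹ (a)] By Theorem 4.1 it suffices to derive (2.2) from (6.3). In the definition of $\Gamma(\lambda,z)$ put $E'=-k'\succeq0$ and $z'=(k'-k)/\tau$. Since $\lambda'k=0$, for every $\epsilon>0$ we have
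$$\langle\lambda',k-k'\rangle=\langle\lambda',E'\rangle\ge\langle\lambda',E'(E'+\epsilon I)^{-1}E'\rangle=\tau^2\langle\lambda',z'(E'+\epsilon I)^{-1}z'\rangle.$$
Thus $\Gamma(\lambda,z)\ge2\langle\lambda,z(E+\epsilon I)^{-1}z\rangle$. As $\epsilon\searrow0$, the right side tends to $2\langle\lambda,zE^\dagger z\rangle$ if $P_0z\lambda=0$, and to $+\infty$ otherwise. So (2.2) holds.

[(a) ⟹ (b)] Consider $F(u^0,\sigma)=g(u^0)+\sigma^2$ on $\mathbb R^m\times\mathbb Y$, with $(\bar u,E^{1/2})$ taken as the origin. Since $u^0\in S(F(u^0,\sigma))$, property (a) shows that $S\circ F$ is Lipschitz-like there, say with constant $\kappa$.

Let $V$ and $W$ be small, and let $y,u,\lambda$ be as in (6.2). Choose $u^0\in W$ attaining $\mu_W(y)\geq 0$, and put $\sigma=(y-g(u^0))^{1/2}$. Then $\sigma$ is close to $E^{1/2}$ and $\sigma\succeq\sqrt{\mu_W(y)}\,I$.

For small $h>0$ there is $u_h\in S(F(u^0,\sigma-hI))$ with $\|u_h-u\|\le\kappa\sqrt\ell\,h$. Therefore
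$$0\ge\langle\lambda,\,g(u_h)-y+2h\sigma-h^2I\rangle=\langle\nabla g(u)^*\lambda,u_h-u\rangle+2h\langle\lambda,\sigma\rangle+O(h^2).$$
Dividing by $h$ and letting $h\searrow0$ gives (6.2) with $c=\kappa\sqrt\ell/2$.

[(b) ⟹ (c)] We first prove the error bound. Let $(y,u)$ be near $(0,\bar u)$ with $S(y)\cap W\neq\emptyset$, so that $\mu_W(y)\ge0$. Let $e(\cdot)$ be the largest eigenvalue of $g(\cdot)-y$, and let $u'$ minimize
$$\sqrt{\max\{e(\cdot),0\}}+\frac1{4c}\|\cdot-u\|.$$
As $e(u)\le r(y,u)$, we have $\|u'-u\|\le4c\sqrt{r(y,u)}$ and $e(u')\le r(y,u)$. It remains to show that $e(u')\le0$.

Suppose $e(u')>0$, and put $y'=y+e(u')I$. Then $y'\in V$, $u'\in S(y')\cap W$ and $\mu_W(y')\ge e(u')$. The largest eigenvalue is the support function of $\{\lambda\in\mathbb Y\mid\lambda\succeq0,\ \operatorname{tr}\lambda=1\}$. So Fermat's rule and the chain rule give $\lambda\in N_K(g(u')-y')$ with
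$$\operatorname{tr}\lambda=1,\qquad\|\nabla g(u')^*\lambda\|\le\frac{\sqrt{e(u')}}{2c}.$$
This contradicts (6.2).

Next suppose that (6.3) fails for some $\lambda$ and $w$, and put $H=Q(w)+2(Aw)E^\dagger(Aw)$. The cone $\Lambda$ is closed, convex and pointed, so $\lambda$ is a finite sum of generators of extreme rays. Their ranges lie in the range of $\lambda$, and one of them has negative inner product with $H$. We may thus assume that $\lambda$ generates an extreme ray.

Let $P$ be the projector onto the range of $\lambda$ and put $P_1=P_0-P$. Then $P(Aw)P=P_1(Aw)P=0$.

If $\nu\in P\mathbb YP$ and $A^*\nu=0$, then $\lambda\pm\epsilon\nu\in\Lambda$ for small $\epsilon>0$, so $\nu$ is a multiple of $\lambda$. Hence the range of $z\mapsto P(Az)P$ is the orthogonal complement of $\lambda$ in $P\mathbb YP$. We can therefore choose $z$ with
$$P(Az+\tfrac12H)P=-aP,\qquad a=-\frac{\langle\lambda,H\rangle}{2\operatorname{tr}\lambda}>0.$$

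Fix $s>0$ with $y=sP_1\in V$. Then $\bar u\in S(y)$, $\lambda\in N_K(g(\bar u)-y)$ and $A^*\lambda=0$. So (6.2) forces $\mu_W(y)=0$. On the other hand, as $\tau\searrow0$,
$$y-g(\bar u+\tau w+\tau^2z)=E+sP_1-\tau Aw-\tau^2\big(Az+\tfrac12Q(w)\big)+o(\tau^2).$$
The diagonal block of this matrix on $\ker P$ is positive definite, with inverse $E^\dagger+s^{-1}P_1+O(\tau)$. Its Schur complement is
$$-\tau^2P\big(Az+\tfrac12Q(w)+(Aw)E^\dagger(Aw)\big)P+o(\tau^2)=a\tau^2P+o(\tau^2).$$
The whole matrix is therefore positive definite for small $\tau>0$. This gives $\mu_W(y)>0$, a contradiction. ∎

## 7 Conclusions

Smoothness of the parameter set can take the place of a constraint qualification. For $\mathcal C^2$ systems over a closed convex semialgebraic set that satisfy the second-order condition (2.2), a uniform error bound of order $1/2$ gives the Lipschitz-like property relative to any $\mathcal C^{1,1}$ manifold on which it holds. The criterion of [5] is then verified without computing normals to the restricted graph. For semialgebraic graph-convex mappings, and for nonlinear matrix inequalities with right-hand side perturbations, the square-root behavior is also necessary for Lipschitz stability along all smooth parametrizations that preserve solvability. The Lipschitz constant provided by Proposition 3.2 is not explicit, and we leave open a formula for the modulus in terms of the data and the curvature of the manifold.
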